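\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Optimal Switching Policy for the Age of Information With a One-Slot Storage Option}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station (BS) receives an update in each slot with probability $0<p<1$, and each of its transmissions reaches a user with probability $0<q<1$. For a price $c\geq 0$, the BS may keep an update for one more slot. Banerjee, Ulukus and Ephremides showed that a switching type storage policy minimizes the long-run average of the age of information plus the storage cost. We give a short proof that uses one explicit function and a telescoping sum, and no results on Markov decision processes. The same argument gives an explicit rule for the optimal threshold. We also correct the stationary age distribution stated in the original paper for thresholds of at least $2$.
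\end{abstract}

\section{Introduction}
We study a slotted link on which randomly arriving updates are sent over an erasure channel, and freshness is measured by the age of information \cite{yates}. In the model of Banerjee, Ulukus and Ephremides \cite{bue}, the transmitter can pay to hold an update for one extra slot, before it learns whether the first transmission succeeded. Their main result is that, among all causal policies, it is optimal to store exactly when the age is at or above a threshold.

The proof in \cite{bue}, which is the only one we know of, has four stages. It checks the conditions of Sennott \cite{sennott} to obtain an optimal stationary policy. It establishes the switching structure for a discounted problem through value iteration. It lets the discount factor tend to $1$. Finally, it computes the stationary distribution under each threshold and differentiates the resulting cost, which leaves a range of thresholds to be searched.

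Thresholds have been studied extensively when the charge is on transmission instead of storage. Hsu \cite{hsu} also passes through a discounted problem. Kadota et al.\ \cite{kadota} solve the average cost Bellman equations directly for a threshold policy, and Tang et al.\ \cite{tang} argue similarly for the age of synchronization. Ni\~no-Mora \cite{nino} obtains threshold optimality and the Whittle index together from partial conservation laws, in a model with no buffer. For a model with sampling and transmission constraints, Banerjee and Ulukus \cite{bu} show that the discounted value function is affine in the age above a threshold.

In this paper, we replace the four stages of \cite{bue} with one identity. It expresses the cost of any causal policy as a fixed rate per slot, plus a sum of non-negative terms, plus a bounded remainder. A threshold policy makes every term of the sum vanish. This gives existence, the switching structure and the threshold at once.

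Verifying a guessed relative value function is a classical method \cite{puterman}, and the use of a non-integer threshold in such a verification goes back at least to \cite{kadota}; see also \cite{tang}. Our contribution is an identity that eliminates the buffer state, and an explicit function whose translates handle every storage price. The stationary distribution is not needed for optimality. We derive it afterwards from the same identity, and correct the formulas of \cite{bue}.

\section{System Model and Problem Formulation}
We use the model of \cite{bue}. In slot $t$, let $\lambda_t=1$ if a fresh update arrives at the BS, and let $\gamma_t=1$ if the channel does not erase. These are mutually independent Bernoulli variables with means $0<p<1$ and $0<q<1$, respectively. The BS sends the fresh update if there is one, and otherwise sends the content of its buffer, if any.

The action $a_t\in\{0,1\}$ indicates whether the fresh update is stored, at a price $c\geq0$. A stored update is available in the next slot only, so the buffer occupancy is $b_{t+1}=a_t$. We require $a_t\leq\lambda_t$. This loses nothing, since paying when there is no packet to store has no effect on the system. The age of the user evolves as
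\begin{align}\label{eq:dyn}
v_{t+1}=\begin{cases}
1, & \lambda_t=1,\ \gamma_t=1,\\
2, & \lambda_t=0,\ b_t=1,\ \gamma_t=1,\\
v_t+1, & \text{otherwise}.
\end{cases}
\end{align}

The initial state $(v_1,\lambda_1,b_1)$ is fixed and arbitrary, with $v_1$ a positive integer. A policy is \emph{causal} if $a_t$ is a function of $\lambda_1,\dots,\lambda_t$, of $\gamma_1,\dots,\gamma_{t-1}$, and of a random seed independent of the arrivals and the channel. With $\Pi$ denoting the set of causal policies, the problem is
\begin{align}\label{eq:prob}
\inf_{\pi\in\Pi}J(\pi),\quad J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\E_\pi[v_t+ca_t].
\end{align}
As $v_{t+1}\leq v_t+1$, each $v_t$ takes finitely many values, and all expectations below are finite.

\section{Algorithm and Analysis}
\textit{Notation:} We write $x^+=\max\{x,0\}$ and
\begin{align}
s&=pq, & u&=1-s,\nonumber\\
w&=(1-p)(1-q), & \beta&=\frac{w}{1+w}.
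\end{align}
All four constants lie in $(0,1)$, and $w(1-\beta)=\beta$.

\textit{Switching policy:} For an integer $n\geq1$, the policy $\pi_n$ takes $a_t=\lambda_t\ind\{v_t\geq n\}$. It is stationary, and its action is non-decreasing in each component of the state $(v,\lambda,b)$. It is therefore of switching type in the sense of \cite{bue}.

We first isolate the effect of a storage decision on the age.

\begin{lemma}\label{lem:step}
For every causal policy, every real function $f$ on the positive integers, and every $t\geq2$,
\begin{align}\label{eq:step}
\E f(v_{t+1})={}&sf(1)+u\,\E f(v_t+1)\nonumber\\
&-qw\,\E\big[a_{t-1}\big(f(v_{t-1}+2)-f(2)\big)\big].
\end{align}
\end{lemma}

\begin{proof}
Let $y$ be the next age if the buffer is ignored in slot $t$, i.e., $y=1$ if $\lambda_t\gamma_t=1$ and $y=v_t+1$ otherwise. Since $(\lambda_t,\gamma_t)$ is independent of $v_t$, we have $\E f(y)=sf(1)+u\,\E f(v_t+1)$.

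By (\ref{eq:dyn}), $v_{t+1}=y$ unless $a_{t-1}=1$, $\lambda_t=0$ and $\gamma_t=1$. In that case, $v_{t+1}=2$, and a fresh update was sent in slot $t-1$. If it was delivered, then $y=2$ as well. If it was erased, then $y=v_{t-1}+2$. Hence,
\begin{align*}
f(y)-f(v_{t+1})={}&(1-\gamma_{t-1})(1-\lambda_t)\gamma_t\\
&\cdot a_{t-1}\big(f(v_{t-1}+2)-f(2)\big).
\end{align*}
The product $(1-\gamma_{t-1})(1-\lambda_t)\gamma_t$ has mean $qw$, and by causality it is independent of $(v_{t-1},a_{t-1})$. Taking expectations gives (\ref{eq:step}).
\end{proof}

Taking $f(v)=v$ gives $\E v_{t+1}\leq1+u\,\E v_t$ for $t\geq2$. Thus, for every causal policy and every $t$,
\begin{align}\label{eq:bdd}
\E v_t\leq\max\{v_1+1,\,1/s\}.
\end{align}

The next theorem contains \cite[Thm.~1 and Lemma~4]{bue}, and it identifies an optimal threshold.

\begin{theorem}\label{th:main}
Let $0<p,q<1$ and $c\geq0$. For integers $v\geq1$, define
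\begin{align}\label{eq:W}
W(v)=\frac{w}{p}\left(v-\beta-\beta\,\frac{1-u^{v-1}}{s}\right),
\end{align}
and let $\bar v$ be the least $v\geq 1$ with $W(v)\geq c$. Then $\bar v$ is finite and, from every initial state, the stationary switching policy $\pi_{\bar v}$ minimizes $J$ over all causal policies.
\end{theorem}

\begin{proof}
For real $x$, define
\begin{align}\label{eq:F}
F(x)=\sum_{k=0}^{\infty}u^k\big(x+k-\beta(x+k)^+\big).
\end{align}
Separating the term $k=0$ gives
\begin{align}\label{eq:Frec}
F(x)-uF(x+1)=x-\beta x^+.
\end{align}
The $k$th term of (\ref{eq:F}) has slope $u^k$ for $x<-k$ and slope $(1-\beta)u^k$ for $x>-k$. Hence, $F$ is continuous and strictly increasing, with all difference quotients in $[(1-\beta)/s,\,1/s]$. On $[0,\infty)$ it is affine with slope $(1-\beta)/s$. In particular, there is a unique $\theta\geq0$ such that
\begin{align}\label{eq:theta}
qw\big(F(2)-F(2-\theta)\big)=c.
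\end{align}

Set $f(v)=F(v-\theta)$, and define the net gain from storing at age $v$ by
\begin{align}\label{eq:Delta}
\Delta(v)&=qw\big(f(v+2)-f(2)\big)-c\nonumber\\
&=qw\big(F(2+v-\theta)-F(2)\big).
\end{align}
The second expression shows that $\Delta(v)$ has the sign of $v-\theta$. For $v\geq\theta$, it also gives $p\Delta(v)=w(1-\beta)(v-\theta)$. Thus, $p\Delta(v)^+=\beta(v-\theta)^+$ for all $v$, and (\ref{eq:Frec}) becomes
\begin{align}\label{eq:bell}
uf(v+1)=f(v)-v+\theta+p\Delta(v)^+.
\end{align}

Now fix any causal policy, and put $g=\theta+sf(1)$. Substitute (\ref{eq:Delta}) and (\ref{eq:bell}) into (\ref{eq:step}). Since $\lambda_t$ has mean $p$ and is independent of $v_t$, we get, for $t\geq2$,
\begin{align*}
\E[v_t+ca_{t-1}]={}&g+\E[f(v_t)-f(v_{t+1})]\\
&+\E[\lambda_t\Delta(v_t)^+-a_{t-1}\Delta(v_{t-1})].
\end{align*}
Sum over $t=2,\dots,T$. The $f$ terms telescope. As $f$ and $\Delta$ grow at most linearly, (\ref{eq:bdd}) bounds the end terms uniformly in $T$. Therefore,
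\begin{align}\label{eq:key}
&\sum_{t=1}^{T}\E[v_t+ca_t]\nonumber\\
&\quad=Tg+\sum_{t=1}^{T}\E\big[\lambda_t\Delta(v_t)^+-a_t\Delta(v_t)\big]+O(1).
\end{align}
Each term of the last sum is non-negative, because $0\leq a_t\leq\lambda_t$. Each term is zero when $a_t=\lambda_t\ind\{v_t\geq\theta\}$. Hence, $J(\pi)\geq g$ for all $\pi\in\Pi$, and the average cost of this threshold rule converges to $g$.

It remains to identify the rule with $\pi_{\bar v}$. For an integer $j\geq1$, adding the slopes of the terms of (\ref{eq:F}) gives
\begin{align*}
F(3-j)-F(2-j)=\big(1-\beta u^{(j-2)^+}\big)/s.
\end{align*}
Summing over $j=1,\dots,v$ gives $qw(F(2)-F(2-v))=W(v)$. By (\ref{eq:theta}), $v\geq\theta$ if and only if $W(v)\geq c$.
\end{proof}

The choice of $F$ has a simple interpretation. Up to a constant, $f(v)$ is the expected cost until the next fresh delivery in a system with no buffer, in which age $v$ costs $v-\beta(v-\theta)^+$. The storage option thus acts as a rebate on the part of the age that exceeds $\theta$. Changing the price only translates $F$.

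From (\ref{eq:F}), the optimal cost $g=\theta+sF(1-\theta)$ is
\begin{align}\label{eq:g}
g=\frac1s-\beta s\sum_{k=1}^{\infty}u^{k-1}(k-\theta)^+.
\end{align}
If $c=W(n)$ for an integer $n\geq 1$, then $\theta=n$ and $g=(1-\beta u^n)/s$. In this case $\Delta(n)=0$, so (\ref{eq:key}) shows that $\pi_n$ and $\pi_{n+1}$ are both optimal. Thus, $W(n)$ is the break-even storage price at age $n$.

This completes the solution of (\ref{eq:prob}). Next, we find the stationary age distribution under $\pi_n$ for $n\geq2$, which is the range treated in \cite[Thm.~2]{bue}. We use Doeblin's theorem \cite[Ch.~2]{stroock}: if a countable Markov chain has a state that is reached in exactly $m$ steps with probability at least $\epsilon>0$ from every state, then it has a unique stationary distribution, to which its law converges in total variation.

Under $\pi_n$, the pair $(v_t,b_t)$, $t\geq2$, is a Markov chain. Two consecutive fresh deliveries have probability $s^2$ and take it to $(1,0)$ from any state, so the theorem applies. Let $h_j$ be the stationary probability of age $j$, and let $Z=\sum_{j\geq n}h_j$. Taking $f$ in (\ref{eq:step}) to be the indicator of a single age and letting $t\to\infty$, we obtain
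\begin{align}
h_1&=s,\qquad h_2=su+swZ,\label{eq:h12}\\
h_j&=uh_{j-1}-sw\,h_{j-2}\ind\{j\geq n+2\},\quad j\geq3.\label{eq:hj}
\end{align}
Hence, $h_j=u^{j-2}h_2$ for $2\leq j\leq n+1$. Summing (\ref{eq:hj}) over $j\geq n+1$ gives $Z-h_n=uZ-swZ$, i.e.,
\begin{align}\label{eq:Z}
Z=\frac{h_n}{s(1+w)}.
\end{align}
Then (\ref{eq:h12}) reads $h_2=su+\beta u^{n-2}h_2$, which determines $h_2$.

For $j\geq n+2$, (\ref{eq:hj}) is a linear recurrence with characteristic polynomial $x^2-ux+sw$. Its roots $r_1,r_2$ are real and distinct, since
\begin{align*}
u^2=\big((1-p)+p(1-q)\big)^2\geq4pw>4sw.
\end{align*}
The initial values are $h_n$ and $h_{n+1}=uh_n=(r_1+r_2)h_n$. Solving the recurrence proves the following theorem.

\begin{theorem}\label{th:dist}
Let $0<p,q<1$ and $n\geq2$. The unique stationary distribution of the age under $\pi_n$ is given by $h_1=s$ and
\begin{align*}
h_j&=\frac{s\,u^{j-1}}{1-\beta u^{n-2}}, && 2\leq j\leq n,\\
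h_{n+i}&=\frac{r_2^{\,i+1}-r_1^{\,i+1}}{r_2-r_1}\,h_n, && i\geq1.
\end{align*}
\end{theorem}

The cost of every threshold now follows without further summation. The long-run storage rate of $\pi_n$ is $\rho_1=p$ for $n=1$. For $n\geq2$, (\ref{eq:Z}) gives
\begin{align}
\rho_n=pZ=\frac{p\,u^{n-1}}{1+w-wu^{n-2}}.
\end{align}
Thus, $J(\pi_n)$ is affine in $c$ with slope $\rho_n$, and we found its value at $c=W(n)$ below (\ref{eq:g}). Therefore, for all $n\geq1$ and $c\geq0$,
\begin{align}\label{eq:Jn}
J(\pi_n)=\frac{1-\beta u^n}{s}+\rho_n\big(c-W(n)\big).
\end{align}

Theorem~\ref{th:dist} agrees with \cite[Thm.~2]{bue} on the ratios $h_{n+i}/h_n$, but the remaining formulas in the January 2023 version of \cite{bue} need correction. The ratio $h_j/h_2$ for $2\leq j\leq n$ is printed there as $u^{n-2}$ instead of $u^{j-2}$, and the balance equation for $h_1$ omits the transition from age $1$ to itself. For $n=2$, the printed formulas give $h_1=pq/(1+pq)$, whereas (\ref{eq:dyn}) forces $h_1=pq$ under every policy. The cost formula and the threshold search of \cite{bue} are built on those expressions, and (\ref{eq:Jn}) and Theorem~\ref{th:main} replace them.

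In addition, the threshold $1$, which is ruled out in \cite{bue}, can be the only optimal threshold. If $c<W(1)=\beta/p$, then $\theta<1$ and $\Delta(1)>0$. By (\ref{eq:key}), every $\pi_n$ with $n\geq2$ then costs at least $g+sp\Delta(1)>g$. At the other extreme, never storing has cost $1/s$ by Lemma~\ref{lem:step}, so by (\ref{eq:g}) it is not optimal for any finite $c$.

The resulting algorithm is to evaluate $W(1),W(2),\dots$ and stop at the first value that is at least $c$. For example, $p=q=1/2$ gives $W(1)=0.4$, $W(2)=0.8$ and $W(3)=1.225$. Correspondingly, (\ref{eq:Jn}) gives $J(\pi_1)=3.2+0.5c$ and $J(\pi_2)=3.25+0.375c$, which cross at $c=0.4$.

\end{document}
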